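# Long-Horizon Growth of Optimal Order-Up-To Levels in Periodic-Review Inventory Models with Discount Factors Greater than One

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Consider the finite-horizon inventory model with a fixed ordering cost, convex holding/backordering costs, i.i.d. demand with a finite mean, and zero terminal costs. Feinberg and Liang found a critical discount factor $\alpha^*<1$ at or below which it is optimal never to order. We ask how much is ordered above $\alpha^*$ when the horizon is long. The answer changes at a second critical value $\alpha^{**}>1$, which is finite when the holding cost grows linearly. For $\alpha^*<\alpha<\alpha^{**}$ the ordering thresholds are bounded. For $\alpha>\alpha^{**}$ and a long remaining horizon $t$, every optimal order is within a bounded distance of the order prescribed by a base-stock level $m_t$ that depends on none of the costs. Let $p\ge0$ be the probability of the smallest demand value. If $\alpha p<1$, then $m_t=\gamma t+\frac{3}{2\theta}\log t+O(1)$, with the same constants as for the leftmost particle of a branching random walk. The rate $\gamma$ is smaller than the mean demand and decreases in $\alpha$. The logarithmic term disappears if $\alpha p>1$, and for integer demand it becomes doubly logarithmic if $\alpha p=1$. At $\alpha=\alpha^{**}$ we find the upper limit of the growth rate.*

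**Keywords:** inventory control; finite horizon; discount factor; forward buying; logarithmic correction.

## 1 Introduction

In the classic periodic-review inventory model with a fixed ordering cost, optimal order-up-to levels stay bounded above as the horizon grows, provided that the discount factor $\alpha$ does not exceed one. A finite-horizon problem also makes sense for $\alpha>1$, which describes costs that inflate faster than money earns interest. This paper determines how much is ordered in that case when the horizon is long.

Scarf [19] proved the optimality of $(s,S)$ policies over finite horizons. Bounds on the thresholds that are uniform in the horizon go back to Iglehart [16], Veinott and Wagner [22], and Veinott [21]. Hordijk and Tijms [14] proved a turnpike theorem for $\alpha=1$, and Feinberg and Lewis [10] studied limits of the thresholds for $\alpha<1$ and general demand. Feinberg and Liang [11] considered all $\alpha\ge0$. From the slope of the backordering cost at $-\infty$ they obtained a critical value $\alpha^*<1$, which separates the problems in which never ordering is optimal for every horizon from the others. Their classification makes no distinction among the values $\alpha\ge1$, and their boundedness statement concerns $\alpha<1$.

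The slope $k_+$ of the holding cost at $+\infty$ gives a second value, $\alpha^{**}=1+k_+/\bar c$, where $\bar c$ is the unit ordering cost. The inequality $\alpha>\alpha^{**}$ is the familiar speculative motive: it is cheaper to buy a unit and store it than to buy it one period later. Purchasing under changing prices has been studied by Kalymon [17], Gavirneni and Morton [12], and Berling and Martínez-de-Albéniz [4], among others. We know of no earlier result on how the speculative stock grows with the horizon under random demand.

With deterministic demand and $\alpha>\alpha^{**}$, essentially all future demand is bought at once. One might expect the same, to first order, for random demand. We show that this is false. For every nondegenerate demand distribution, the first order covers asymptotically a fraction of the expected total demand that is strictly less than one. This fraction does not depend on the costs, and it is nonincreasing in $\alpha$. We also find the next term. If the smallest demand value has probability less than $1/\alpha$, the order-up-to level with $t$ periods remaining is

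$$\gamma t+\frac{3}{2\theta}\log t+O(1),\tag{1.1}$$

where $\gamma$ and $\theta$ are explicit in terms of $\alpha$ and the Laplace transform of the demand. The costs, including the fixed cost, affect only the bounded term.

Expression (1.1) is known in another setting. It locates the leftmost particle of a branching random walk with mean offspring number $\alpha$ and steps distributed as the demand. The coefficient $3/2$ was discovered by Bramson [5] for branching Brownian motion; for random walks see Addario-Berry and Reed [1], Hu and Shi [15], and Aïdékon [2]. Bramson [6] found a doubly logarithmic law in the borderline case.

The link is that the slopes of the inventory value function lie between two solutions of a recursion in which mass is multiplied by $\alpha$, displaced by the demand, and reduced by a fixed amount at its left edge. Related free boundary problems with constant total mass were studied by Durrett and Remenik [8] and by Berestycki et al. [3]. There the boundary follows the rightmost particle. Here the mass grows, and the boundary follows the leftmost one. Such problems are also inverse first-passage problems, whose connection with optimal stopping is described by Ekström and Janson [9].

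Our proofs use no results on branching processes. We borrow the idea of comparison with a linear problem that has a logarithmically shifted absorbing boundary from Hamel et al. [13].

Section 2 defines the model, and Section 3 recalls the optimality equations and known results. Section 4 states the main theorems and reduces the inventory problem to a recursion that contains no costs. Section 5 derives the asymptotics of this recursion.

## 2 Model definition

The state space $\mathbb X$ is $\mathbb R$ or $\mathbb Z$, and the actions are the nonnegative elements of $\mathbb X$. The inventory evolves as $x_{n+1}=x_n+a_n-D_{n+1}$. The data are as follows.

1. The fixed ordering cost is $K>0$, and the unit ordering cost is $\bar c>0$.
2. The demands $D_1,D_2,\dots$ are independent copies of a nonnegative $\mathbb X$-valued random variable $D$ with $0<\mu:=\mathbb E[D]<\infty$. We write $\mathbf S_n=D_1+\dots+D_n$.
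3. The holding/backordering cost $h:\mathbb X\to[0,\infty)$ is convex, $h(0)=0$, and $h(x)\to\infty$ as $|x|\to\infty$. The function $L(y):=\mathbb E[h(y-D)]$ is finite.
4. The discount factor is $\alpha\ge0$.

For a horizon $N$, the objective is to minimize

$$\mathbb E\sum_{n=0}^{N-1}\alpha^n\big(KI_{\{a_n>0\}}+\bar ca_n+L(x_n+a_n)\big)$$

over all policies. The optimal value from $x_0=x$ is denoted by $v_N(x)$. Define

$$k_-:=\lim_{x\to-\infty}\frac{h(x)}{|x|},\qquad k_+:=\lim_{x\to+\infty}\frac{h(x)}{x},\qquad \alpha^*:=1-\frac{k_-}{\bar c},\qquad \alpha^{**}:=1+\frac{k_+}{\bar c}.$$

Then $k_\pm\in(0,\infty]$ and $\alpha^*<1<\alpha^{**}$. We also put

$$d:=\operatorname{ess\,inf}D,\qquad p:=\mathbb P(D=d).$$

Throughout, the positive constants $c,C$ and the terms $O(1)$ may depend on all the data, including $\alpha$, but not on time or state.

## 3 Optimality equations and known results

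Let $Pf(y):=\mathbb E[f(y-D)]$. The optimality equations are $v_0=0$ and

$$G_t(y)=\bar cy+L(y)+\alpha Pv_t(y),\qquad v_{t+1}(x)=\min_{a\ge0}\{KI_{\{a>0\}}+G_t(x+a)\}-\bar cx.\tag{3.1}$$

The functions $G_t$ are lower semicontinuous and satisfy $G_t(y)\ge\bar cy$, so the minimum is attained; see [10, 11]. They are finite, because ordering up to $x^+$ in every period gives $v_t(x)\le C_t(1+|x|+L(x^+))$.

Let $A_t(x)$ be the set of minimizers in (3.1). These are the optimal orders when $t$ periods remain after the current one. If $\alpha>\alpha^*$, then for all large $t$ we have $G_t(y)\to\infty$ as $|y|\to\infty$; see [11] or Lemma 4.9 below. For such $t$, choose any

$$S_t\in\arg\min G_t,\qquad\text{and let}\qquad s_t:=\inf\{x\le S_t:G_t(x)\le K+G_t(S_t)\}.$$

It is optimal to order up to $S_t$ from every state $x<s_t$. All statements about these thresholds refer to large $t$.

**Theorem 3.1** (Feinberg and Liang [11, Theorems 4.2 and 4.4]). *If $0\le\alpha\le\alpha^*$, then never ordering is optimal for every horizon. If $\alpha^*<\alpha<1$, then the sequence $(s_t,S_t)$ is bounded.*

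Scarf's induction passes from a $K$-convex $v_t$ to an $\alpha K$-convex $G_t$, so for $\alpha>1$ it does not establish the $(s_t,S_t)$ form of an optimal policy. We neither use nor assert that form. Our bounds apply to all optimal actions at all states.

As in Veinott [21], it is convenient to put

$$u_t(x):=v_t(x)+\bar cx,\qquad g(y):=(1-\alpha)\bar cy+L(y)+\alpha\bar c\mu,\qquad Mf(x):=\min\Big\{f(x),\,K+\inf_{z\ge x}f(z)\Big\}.$$

Then (3.1) becomes

$$u_0(x)=\bar cx,\qquad G_t=g+\alpha Pu_t,\qquad u_{t+1}=MG_t.\tag{3.2}$$

The function $g$ is convex. By monotone convergence, $L(y+1)-L(y)\uparrow k_+$ as $y\to\infty$. Hence the slopes of $g$ increase to $\bar c(\alpha^{**}-\alpha)$.

## 4 Growth of optimal order-up-to levels

**Definition 4.1.** A real sequence $(y_t)$ is a *target sequence* if there is a constant $C$ such that, for all large $t$,

$$|a-(y_t-x)^+|\le C\qquad\text{for all }x\in\mathbb X\text{ and }a\in A_t(x).$$

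Thus every optimal order is within $C$ of the order placed by the base-stock rule with level $y_t$. A target sequence is unique up to $O(1)$.

For $\alpha>1$ and $\delta\ge0$, define the operator $T_\delta w:=(\alpha Pw-\delta)^+$ on functions on $\mathbb R$. Let $\delta_0:=(\alpha-1)/2$ and

$$W_0:=I_{[0,\infty)},\qquad W_{t+1}:=T_{\delta_0}W_t,\qquad m_t:=\inf\{y:W_t(y)>0\}.\tag{4.1}$$

The numbers $m_t$ depend only on $\alpha$ and the distribution of $D$.

Let $\Lambda(\lambda):=\log\mathbb E[e^{-\lambda D}]$ for $\lambda>0$. If $D$ is nondegenerate, then $-\Lambda'$ decreases strictly from $\mu$ to $d$. The function $\lambda\Lambda'(\lambda)-\Lambda(\lambda)$, which is the Cramér rate function at $-\Lambda'(\lambda)$, increases strictly from $0$ to $-\log p$. Therefore, if $\alpha>1$ and $\alpha p<1$, the relations

$$\theta\Lambda'(\theta)-\Lambda(\theta)=\log\alpha,\qquad\gamma:=-\Lambda'(\theta)\tag{4.2}$$

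define unique numbers $\theta>0$ and $\gamma\in(d,\mu)$. They satisfy

$$\alpha\,\mathbb E[e^{-\theta(D-\gamma)}]=1.\tag{4.3}$$

As $\alpha$ increases from $1$ to $1/p$, the rate $\gamma$ decreases strictly from $\mu$ to $d$. If $\alpha p\ge1$, we set $\gamma:=d$.

**Theorem 4.2.** *Let $\alpha>\alpha^*$.*

*(i) If $\alpha<\alpha^{**}$, then the zero sequence is a target sequence, and $s_t$ and $S_t$ are bounded.*

*(ii) If $\alpha>\alpha^{**}$, then $(m_t)$ is a target sequence, $s_t=m_t+O(1)$, and $S_t=m_t+O(1)$.*

*(iii) If $\alpha=\alpha^{**}$, then $-C\le s_t\le S_t\le m_t+C$ for some $C$, and $\limsup_{t\to\infty}S_t/t=\gamma$.*

**Theorem 4.3.** *Let $\alpha>1$. The following statements hold as $t\to\infty$.*

*(i) If $\alpha p<1$, then*
$$m_t=\gamma t+\frac{3}{2\theta}\log t+O(1).$$

*(ii) If $\alpha p=1$, let $d_1\ge0$ be the essential infimum of $D-d$ given $D>d$. Then*
$$m_t=dt+(d_1+o(1))\log_2\log t.$$
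*If $d_1>0$ and $\mathbb P(D=d+d_1)>0$, as is always the case for integer demand, then $m_t=dt+d_1\log_2\log t+O(1)$.*

*(iii) If $\alpha p>1$, then $m_t=dt+O(1)$.*

Theorem 4.2(i) extends the classical bounds by the classical argument, and it is included to complete the classification. We do not determine whether $S_t/t$ converges when $\alpha=\alpha^{**}$ and $\gamma>0$.

Note that $\gamma>0$ if $\alpha\mathbb P(D=0)<1$, and that $m_t$ is bounded if $\alpha\mathbb P(D=0)>1$. The two theorems therefore give the following criterion.

**Corollary 4.4.** *Let $\alpha>\alpha^*$ and $\alpha\mathbb P(D=0)\ne1$. The sequence $(s_t,S_t)$ is unbounded if and only if $\alpha\ge\alpha^{**}$ and $\alpha\mathbb P(D=0)<1$.*

Table 1 summarizes the results.

**Table 1.** Optimal order-up-to levels for long horizons.

| Discount factor | Behavior |
|---|---|
| $\alpha\le\alpha^*$ | never ordering is optimal [11] |
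| $\alpha^*<\alpha<\alpha^{**}$ | $S_t=O(1)$ |
| $\alpha=\alpha^{**}$ | $\limsup S_t/t=\gamma$ |
| $\alpha>\alpha^{**}$, $\alpha p<1$ | $S_t=\gamma t+\frac3{2\theta}\log t+O(1)$ |
| $\alpha>\alpha^{**}$, $\alpha p=1$ | $S_t=dt+(d_1+o(1))\log_2\log t$ |
| $\alpha>\alpha^{**}$, $\alpha p>1$ | $S_t=dt+O(1)$ |

**Example 4.5.** For exponential demand, $\gamma/\mu$ is the root $\varrho\in(0,1)$ of $\alpha\varrho e^{1-\varrho}=1$. Suppose that $k_+<0.05\,\bar c$. For $\alpha=1.05$, $1.2$, and $2$, the first order of a long horizon covers about 72%, 51%, and 23% of the expected total demand, respectively.

For Poisson demand with $e^\mu>\alpha^{**}$, the levels $S_t$ grow linearly for $\alpha^{**}<\alpha<e^\mu$. They equal $\log_2\log t+O(1)$ at $\alpha=e^\mu$, and they are bounded again for $\alpha>e^\mu$.

Informally, higher inflation reduces the stock because a unit that is never sold generates holding costs of order $\alpha^t$. At height $\gamma t$ in the stock, this happens with probability roughly $\alpha^{-t}$.

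The proof of Theorem 4.2 requires several lemmas. The first two concern the operators $T_\delta$ and assume $\alpha>1$.

Let $\mathcal W$ be the set of bounded nondecreasing functions on $\mathbb R$ that vanish on a left half-line. Each $T_\delta$ preserves $\mathcal W$, is monotone, and commutes with translations. Since $D\ge0$, we have $Pw\le w$ for $w\in\mathcal W$. In particular, $w(y)=0$ implies $T_\delta w(y)=0$. Also,

$$(T_\delta w)(\infty)=(\alpha w(\infty)-\delta)^+,$$

so $(T_\delta^tw)(\infty)\to\infty$ whenever $w(\infty)>\delta/(\alpha-1)$. This applies to $W_t$, for which $W_t(\infty)=(\alpha^t+1)/2$.

**Lemma 4.6.** *Let $\delta,\tilde\delta>0$. Suppose that two sequences in $\mathcal W$ satisfy $w_{t+1}\ge T_\delta w_t$, $\tilde w_{t+1}\le T_{\tilde\delta}\tilde w_t$, and $w_t(\infty)\to\infty$. Then for each $\lambda>0$ there are an integer $j\ge0$ and a number $b$ such that*

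$$w_{t+j}(y+b)\ge\lambda\tilde w_t(y),\qquad t\ge0,\ y\in\mathbb R.$$

*Proof.* We may increase $\lambda$ so that $\lambda\ge\delta/\tilde\delta$. Choose $j$ with $w_j(\infty)>\lambda\tilde w_0(\infty)$. Since $\tilde w_0$ vanishes on a left half-line, the inequality holds at $t=0$ for a large $b$. It propagates by induction, because

$$T_\delta(\lambda\tilde w_t)=\lambda T_{\delta/\lambda}\tilde w_t\ge\lambda T_{\tilde\delta}\tilde w_t\ge\lambda\tilde w_{t+1}.\qquad\square$$

**Lemma 4.7.** *(i) There is $b_0$ such that $0\le m_{t+1}-m_t\le b_0$ for all $t$.*

*(ii) Let $\delta>0$, let $w_0\in\mathcal W$ satisfy $w_0(\infty)>\delta/(\alpha-1)$, and put $w_t=T_\delta^tw_0$. For each $R>0$ there is $C$ such that, for all large $t$,*

$$w_t=0\ \text{ on }(-\infty,m_t-C],\qquad w_t>R\ \text{ on }[m_t+C,\infty).$$

*Proof.* (i) Every zero of $W_t$ is a zero of $W_{t+1}$, so $m_t\le m_{t+1}$. Since $W_1(\infty)>1$, there is $b_0$ with $W_1(\cdot+b_0)\ge W_0$. Applying $T_{\delta_0}^t$ gives $m_{t+1}\le m_t+b_0$.

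(ii) Lemma 4.6 gives $W_{t+j}(\cdot+b)\ge w_t$ for some $j$ and $b$. Hence $w_t(y)=0$ for $y<m_t-b$.

If $y>m_t+b_0$, then $W_{t+1}(y)>0$, and so $W_t(y)\ge PW_t(y)>\delta_0/\alpha$. Apply Lemma 4.6 in the other direction with $\lambda=\alpha R/\delta_0$. It gives $j'$ and $b'$ such that $w_{t+j'}(y+b')>R$ for all such $y$. Since $m_t\le m_{t+j'}$, the second assertion follows. $\square$

We now turn to the inventory problem. The fixed cost destroys convexity, so we use two different difference quotients. For $f:\mathbb X\to\mathbb R$, let

$$\overline\partial f(y):=\sup_{x<y}\frac{f(y)-f(x)}{y-x},\qquad\underline\partial f(x):=\inf_{y\ge x+1}\frac{f(y)-f(x)}{y-x}.$$

For a bounded monotone $w$, the bound $\overline\partial f\le w$ implies $\overline\partial Pf\le Pw$, and the bound $\underline\partial f\ge w$ implies $\underline\partial Pf\ge Pw$. The restriction $y\ge x+1$ allows the fixed cost to be treated as an additional unit cost.

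**Lemma 4.8.** *Let $f$ be bounded below on right half-lines. Then:*

*(i) $Mf(x)\le K+Mf(y)$ for $x\le y$;*

*(ii) $\overline\partial Mf\le(\overline\partial f)^+$;*

*(iii) $\underline\partial Mf\ge\max\{\underline\partial f,-K\}$.*

*Proof.* (i) We have $Mf(x)\le K+\inf_{z\ge y}f(z)\le K+Mf(y)$.

(ii) Let $x<y$ and suppose that $q:=(\overline\partial f(y))^+$ is finite. Then

$$f(x)\ge f(y)-q(y-x),\qquad\inf_{z\ge x}f(z)\ge\inf_{z\ge y}f(z)-q(y-x).$$

Thus $Mf(x)\ge Mf(y)-q(y-x)$.

(iii) The bound $-K$ follows from (i). Let $y\ge x+1$ and suppose that $q:=\underline\partial f(x)$ is finite. If $q\ge0$, then

$$Mf(y)\ge\inf_{z\ge y}f(z)\ge f(x)+q(y-x)\ge Mf(x)+q(y-x).$$

If $q<0$, then either $Mf(y)=f(y)\ge Mf(x)+q(y-x)$, or $Mf(y)=K+\inf_{z\ge y}f(z)\ge Mf(x)$. $\square$

**Lemma 4.9.** *If $\alpha>\alpha^*$, then there are integers $B,t_0$ and a number $\epsilon_0>0$ such that $\overline\partial u_t\le0$ and $\overline\partial G_t\le-\epsilon_0$ on $(-\infty,B]$ for all $t\ge t_0$.*

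*Proof.* Choose $\kappa\in(0,k_-)$ with $\epsilon_0:=\kappa-(1-\alpha)\bar c>0$. Choose $B$ such that $\overline\partial h\le-\kappa$ on $(-\infty,B]$. Then $\overline\partial g\le-\epsilon_0$ on this half-line.

By (3.2), Lemma 4.8(ii), and $D\ge0$, on the same half-line we have $\overline\partial u_t\le c_t$ and $\overline\partial G_t\le\alpha c_t-\epsilon_0$, where

$$c_0=\bar c,\qquad c_{t+1}=(\alpha c_t-\epsilon_0)^+.$$

As long as $c_t$ is positive, it equals $\bar c-\kappa\sum_{i<t}\alpha^i$. Since $\kappa\sum_{i\ge0}\alpha^i>\bar c$, the sequence reaches zero, and then it stays there. $\square$

The next lemma places the slopes between two solutions of the recursion. Let $\alpha\ge\alpha^{**}$, so that $k_+<\infty$. Choose an integer $B'$ such that all slopes of $L$ on $[B',\infty)$ are at least $k_+/2$. Define

$$\delta_1:=\bar c(\alpha-\alpha^{**})\ge0,\qquad\overline w_n:=T_{\delta_1}^n\big(\alpha^{t_0}\bar c\,I_{[B,\infty)}\big),$$

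$$\delta_2:=(\alpha-1)(\bar c+K)-k_+/2>0,\qquad\underline w_n:=T_{\delta_2}^n\big((\bar c+K)I_{[B',\infty)}\big).$$

Lemma 4.7(ii) applies to $(\underline w_n)$. It applies to $(\overline w_n)$ if $\alpha>\alpha^{**}$.

**Lemma 4.10.** *Let $\alpha\ge\alpha^{**}$. For $t\ge t_0$,*

$$\overline\partial u_t\le\overline w_{t-t_0},\qquad\overline\partial G_t\le\alpha P\overline w_{t-t_0}-\delta_1.\tag{4.4}$$

*For $t\ge0$,*

$$\underline\partial G_t(x)\ge\underline w_{t+1}(x)-K\qquad\text{whenever }\underline w_{t+1}(x)>0.\tag{4.5}$$

*Proof.* We have $\overline\partial g\le-\delta_1\le0$. Hence Lemma 4.8(ii) gives $\overline\partial u_t\le\alpha^t\bar c$ for all $t$. Together with Lemma 4.9, this yields $\overline\partial u_{t_0}\le\overline w_0$. Now (4.4) follows by induction from (3.2) and Lemma 4.8(ii).

Next we prove by induction that $\underline\partial u_t\ge\underline w_t-K$. This is clear for $t=0$. If it holds for $t$, then for $x\ge B'$,

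$$\underline\partial G_t(x)\ge(1-\alpha)\bar c+\frac{k_+}2+\alpha\big(P\underline w_t(x)-K\big)=\alpha P\underline w_t(x)-\delta_2-K.$$

Since $\underline w_{t+1}$ vanishes below $B'$, this proves (4.5). Lemma 4.8(iii) then gives $\underline\partial u_{t+1}\ge\underline w_{t+1}-K$ everywhere. $\square$

**Lemma 4.11.** *Let $\underline y,\overline y\in\mathbb X$ and $\epsilon,\Delta>0$. Suppose that $\overline\partial G_t(\underline y)\le-\epsilon$, and that $G_t(y)>G_t(z)$ whenever $z\ge\overline y$ and $y\ge z+\Delta$. Then every $a\in A_t(x)$ satisfies*

$$\max\{x,\underline y-K/\epsilon\}\le x+a\le\max\{x,\overline y\}+\Delta.$$

*Moreover, $s_t\ge\underline y-K/\epsilon$ and $\underline y\le S_t\le\overline y+\Delta$.*

*Proof.* For $y<\underline y$ we have $G_t(y)\ge G_t(\underline y)+\epsilon(\underline y-y)$. If $x+a<\underline y-K/\epsilon$, ordering up to $\underline y$ is therefore strictly better than $a$. If $x+a\ge z+\Delta$ with $z=\max\{x,\overline y\}$, then the action $z-x$ is strictly better than $a$. The same inequalities for $G_t$ give the bounds on $s_t$ and $S_t$. $\square$

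*Proof of Theorem 4.2.* (i) Since $\alpha<\alpha^{**}$, the slopes of $g$ are at least some $\epsilon_1>0$ on a half-line $[\overline y,\infty)$. By Lemma 4.8(i), for $t\ge1$,

$$G_t(y)-G_t(z)\ge\epsilon_1(y-z)-\alpha K,\qquad y>z\ge\overline y.$$

In view of Lemma 4.9, Lemma 4.11 applies with $\underline y=B$, $\epsilon=\epsilon_0$, and $\Delta=1+\alpha K/\epsilon_1$.

(ii) By Lemma 4.7 there is $C$ such that, for all large $t$, the function $\overline w_{t-t_0}$ vanishes at $\underline y=\lfloor m_t-C\rfloor$, and $\underline w_{t+1}>K$ on $[\overline y,\infty)$, where $\overline y=\lceil m_t+C\rceil$. By (4.4), $\overline\partial G_t(\underline y)\le-\delta_1<0$. By (4.5), $\underline\partial G_t>0$ on $[\overline y,\infty)$. Lemma 4.11 with $\epsilon=\delta_1$ and $\Delta=1$ proves the statement.

(iii) Apply Lemma 4.11 with $\underline y=B$, $\epsilon=\epsilon_0$, and with $\overline y$ and $\Delta$ as in (ii). This gives the stated bounds and $S_t\ge B$. Theorem 4.3, whose proof does not use Theorem 4.2, gives $m_t/t\to\gamma$. Thus $0\le\limsup S_t/t\le\gamma$.

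Suppose that the upper limit is smaller than $\gamma$. Then there are $0<\gamma_1<\gamma_2<\gamma$ such that $S_t\le\gamma_1t$ for all large $t$. Put $F_t:=u_t-\min u_t$ for $t>t_0$. By (3.2):

- $F_t(S_{t-1})=0$;
- $F_t\le K$ on $(-\infty,S_{t-1}]$, with equality on $(-\infty,s_{t-1})$;
- $F_{t+1}\ge\min\{K,G_t-\min G_t\}$.

Let $z_t:=\lfloor\gamma_2t\rfloor$. Since $\delta_1=0$,

$$\overline w_{t-t_0}(z_t)=\bar c\,\alpha^t\,\mathbb P(\mathbf S_{t-t_0}\le z_t-B).$$

If $\alpha p<1$, this quantity decays exponentially, by (4.3) and Markov's inequality. If $\alpha p\ge1$, it is zero for large $t$, because $\gamma_2<d$. By (4.4), $F_t\le(z_t-B)\overline w_{t-t_0}(z_t)=o(1)$ on $[S_{t-1},z_t]$. Consequently,

$$\eta_t:=PF_t(z_t)\le o(1)+K\,\mathbb P(D\ge z_t-\gamma_1t)\to0.$$

The function $g$ is nonincreasing. Comparing $G_t(y)$ with $G_t(z_t)$, we obtain

$$F_{t+1}(y)\ge\min\{K,\ \alpha(PF_t(y)-\eta_t)\},\qquad y\le z_t.\tag{4.6}$$

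We show that (4.6) forces the minimizers to move at speed at least $\gamma_2$. Since $\gamma_2<\mu$, we can choose $\ell$ with $\nu:=\mathbb E[\min\{D,\ell\}]>\gamma_2$. Next choose $R>0$ with $\alpha(1-\ell/R)>1$. Choose $t_1>t_0$ so that, for $t\ge t_1$,

$$\eta_t\le K(\nu-\gamma_2)/R,\qquad\alpha\big(K(1-\ell/R)-\eta_t\big)\ge K.$$

Finally, take $C_0\ge\gamma_2+1$ with $\gamma_2t_1-C_0<s_{t_1-1}$, and let $\psi(x):=K\min\{1,x^+/R\}$. We claim that

$$F_t(y)\ge\psi(\gamma_2t-C_0-y),\qquad t\ge t_1,\ y\in\mathbb X.\tag{4.7}$$

This holds at $t_1$. Assume it for $t$, and put $x=\gamma_2t-C_0-y$. We need $F_{t+1}(y)\ge\psi(x+\gamma_2)$, which is trivial if $x+\gamma_2\le0$. Otherwise $y\le z_t$, and

$$PF_t(y)\ge\mathbb E[\psi(x+\min\{D,\ell\})]\ge\begin{cases}K(x+\nu)/R,&x\le R-\ell,\\ K(1-\ell/R),&x>R-\ell.\end{cases}$$

In both cases (4.6) gives the required inequality, and (4.7) follows. Taking $y=S_{t-1}$ in (4.7) yields $S_{t-1}\ge\gamma_2t-C_0$, a contradiction. $\square$

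**Remark 4.12.** Theorem 4.2(ii) does not depend on the salvage value being zero. Start (3.1) from $v_0(x)=-rx$, where $0\le r<k_+/(\alpha-1)$. The upper bounds on slopes are unchanged. In the definitions of $B'$ and $\delta_2$, replace $k_+/2$ by a number in $((\alpha-1)r,k_+)$, and take $\underline w_0=(\bar c-r+K)I_{[B',\infty)}$. Then $\underline w_0(\infty)>\delta_2/(\alpha-1)>K$. The induction in Lemma 4.10 now also shows that $G_t(y)\to\infty$ as $y\to\infty$, and the rest of the proof applies with the same $m_t$.

## 5 Asymptotics of the target levels

This section proves Theorem 4.3. Its main case rests on an estimate for the first passage of a random walk below a logarithmic boundary. Estimates of this type are standard in work on branching random walks [1, 2], and optional stopping is used for moving boundaries by Denisov et al. [7]. We give a proof that covers lattice and nonlattice demand together.

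Until the proof of Theorem 4.3(ii) and (iii), assume that $\alpha>1$ and $\alpha p<1$. Let $\mathbb Q$ be the probability under which the demands are i.i.d. with law $\alpha e^{-\theta(z-\gamma)}\mathbb P(D\in dz)$; see (4.3). Under $\mathbb Q$, the walk

$$X_n:=\mathbf S_n-\gamma n$$

has increments with mean zero and variance $\sigma^2\in(0,\infty)$. Besides Donsker's theorem and Kolmogorov's maximal inequality, we use two classical facts about such walks. They apply to both $X$ and $-X$.

**(F1)** For each $x\ge0$ there is $C_x$ such that $\mathbb Q(x+X_j\ge0\text{ for all }j\le n)\le C_xn^{-1/2}$ for all $n\ge1$; see Kozlov [18].

**(F2)** There are $J,c_1,C_1>0$ such that $\mathbb Q(X_n\in[x,x+J])\le C_1n^{-1/2}$ for all $x$ and $n\ge1$, and this probability is at least $c_1n^{-1/2}$ if $|x|\le\sqrt n$ and $n$ is large. This follows from the local limit theorem; see Stone [20]. In the lattice case, take $J$ to be the span.

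Fix $\zeta\in(0,1/2]$ with $\mathbb Q(X_1<-2\zeta)>0$. Put

$$f(n):=\frac3{2\theta}\log\Big(1+\frac n{n_0}\Big),$$

where $n_0$ is chosen in the next lemma.

**Lemma 5.1.** *There are $n_0\ge1$, $\epsilon\in(0,1)$, and $c>0$ such that, for all large $n$,*

$$\mathbb Q\big(1+X_j\ge f(j)\text{ for all }j\le n,\ \ \epsilon\sqrt n\le X_n\le\sqrt n/\epsilon\big)\ge cn^{-1/2},$$

$$\mathbb Q\big(\zeta-X_j\ge0\text{ for all }j\le n,\ \ \epsilon\sqrt n\le-X_n\le\sqrt n/\epsilon\big)\ge cn^{-1/2}.$$

*Proof.* Let $Z_n=1+X_n$, $\tau_0=\min\{n:Z_n<0\}$, and $\tau_1=\min\{n:Z_n<f(n)\}$. Then $\tau_1\le\tau_0$. By (F1), $\log(1+\tau_0)$ is integrable. By dominated convergence we can choose $n_0$ with $\mathbb E_{\mathbb Q}[f(\tau_0)]\le1/2$. Optional stopping and (F1) give

$$\mathbb E_{\mathbb Q}[Z_n;\tau_1>n]=1-\mathbb E_{\mathbb Q}[Z_{\tau_1};\tau_1\le n]\ge\tfrac12,$$

$$\mathbb E_{\mathbb Q}[Z_n^2;\tau_1>n]\le1+\sigma^2\mathbb E_{\mathbb Q}[\min\{n,\tau_1\}]\le C\sqrt n.$$

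The event $\{Z_n<\epsilon\sqrt n\}$ contributes at most $C\epsilon$ to the first expectation, by (F1). The event $\{Z_n>\sqrt n/\epsilon\}$ also contributes at most $C\epsilon$, by the second moment bound. For a small $\epsilon$, the remaining contribution is at least $1/4$. Hence

$$\mathbb Q\big(\tau_1>n,\ \epsilon\sqrt n\le Z_n\le\sqrt n/\epsilon\big)\ge\frac{\epsilon}{4\sqrt n}.$$

Halving $\epsilon$ gives the first inequality. The second follows in the same way, with $Z_n=\zeta-X_n$ and the zero boundary. In that case the first moment is at least $\zeta$. $\square$

**Lemma 5.2.** *For each $\epsilon\in(0,1)$ there is $c>0$ such that, for all large $n$ and all $x,y\in[\epsilon\sqrt n,\sqrt n/\epsilon]$,*

$$\mathbb Q\big(x+X_j\ge0\text{ for all }j\le n,\ \ x+X_n\in[y,y+J]\big)\ge cn^{-1/2}.$$

*Proof.* Let $r=\lfloor\eta n\rfloor$, where $0<\eta\le\epsilon^2/4$. By Donsker's theorem and compactness of $[\epsilon,1/\epsilon]^2$, with probability at least $c(\eta)>0$ the walk started at $x$ stays nonnegative for $n-r$ steps and is then within $\sqrt r$ of $y$. Its position is then at least $\epsilon\sqrt n/2$. From any such position, (F2) shows that the last $r$ steps end in $[y,y+J]$ with probability at least $c_1r^{-1/2}$.

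Suppose that these $r$ steps end in $[y,y+J]$ and also visit $(-\infty,0)$. Then their first half read forward, or their second half read backward, has a partial sum of absolute value at least $\epsilon\sqrt n/2$. By Kolmogorov's inequality, each of these two events has probability at most $4\sigma^2\eta/\epsilon^2$. Given either half, the other brings the walk to $[y,y+J]$ with probability at most $2C_1r^{-1/2}$.

The paths to be excluded therefore have probability at most $16C_1\sigma^2\eta\epsilon^{-2}r^{-1/2}$. It remains to fix $\eta$ so small that this is at most $c_1r^{-1/2}/2$. $\square$

Let $U$ be uniform on $[1,J+2]$ and independent of the demands, under both $\mathbb P$ and $\mathbb Q$. This random starting point removes lattice effects. Define

$$Y_n:=U+X_n-f(n),\qquad\tau:=\min\{n:Y_n<0\}.$$

Since $D\ge0$ and $f$ is concave with $f(0)=0$,

$$-\gamma-f(1)\le Y_n<0\qquad\text{on }\{\tau=n\}.\tag{5.1}$$

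**Lemma 5.3.** *There are $c,C>0$ such that $cn^{-3/2}\le\mathbb Q(\tau=n)\le Cn^{-3/2}$ for all large $n$.*

*Proof.* Let $k=\lfloor n/3\rfloor$, and split the increments into independent blocks of lengths $k$, $n-2k$, and $k$. The reversed last block, $\hat X_j:=X_{n-j}-X_n$ for $j\le k$, is distributed as the walk $-X$.

*Upper bound.* On $\{\tau=n\}$, the first block satisfies $J+2+X_j\ge0$ for $j\le k$. The last block satisfies

$$\hat X_j\ge f(n-j)-f(n)\ge-\frac3{2\theta}\log\frac32,\qquad j\le k.$$

By (F1), each of these events has probability $O(n^{-1/2})$. By (5.1), $X_n-f(n)$ also lies in a fixed bounded interval. Given the two outer blocks, this has probability $O(n^{-1/2})$ by (F2).

*Lower bound.* Require the first block and the reversed last block to satisfy the respective events of Lemma 5.1, with $k$ in place of $n$. This has probability at least $c/n$. Given these blocks, apply Lemma 5.2 to the middle block, with $\epsilon/2$ in place of $\epsilon$ and with

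$$x=X_k-f(n),\qquad y=\hat X_k-1-J.$$

With conditional probability at least $cn^{-1/2}$ we obtain

$$X_j\ge f(n)\quad\text{for }k\le j\le n-k,\qquad f(n)-X_n\in[1,J+1].$$

Given all these increments, $Y_n\in[\zeta,2\zeta]$ with probability $\zeta/(J+1)$, by the choice of $U$.

On the intersection of these events, $Y_j\ge0$ for $j\le n-k$, and $Y_{n-j}\ge Y_n+\hat X_j\ge0$ for $j\le k$. Thus

$$\mathbb Q(\tau>n,\ Y_n\le2\zeta)\ge cn^{-3/2}.$$

The next increment is smaller than $-2\zeta$ with a fixed positive probability, and then $\tau=n+1$. $\square$

*Proof of Theorem 4.3.* (i) Define

$$\beta_n:=\gamma n+f(n),\qquad V_n(y):=\alpha^n\,\mathbb P(\tau>n,\ U+\mathbf S_n\le y),\qquad\rho_n:=\alpha^n\,\mathbb P(\tau=n).$$

Then $V_n\in\mathcal W$, and

$$\alpha PV_n(y)=\alpha^{n+1}\mathbb P(\tau>n,\ U+\mathbf S_{n+1}\le y),\qquad\rho_{n+1}=\alpha^{n+1}\mathbb P(\tau>n,\ U+\mathbf S_{n+1}<\beta_{n+1}).$$

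Considering $y<\beta_{n+1}$ and $y\ge\beta_{n+1}$ separately, we obtain the exact identity

$$V_{n+1}=T_{\rho_{n+1}}V_n.\tag{5.2}$$

For every event $E$ determined by $U,D_1,\dots,D_n$,

$$\alpha^n\mathbb P(E)=\mathbb E_{\mathbb Q}[e^{\theta X_n};E].$$

By (5.1), $e^{\theta X_n}$ lies between two positive multiples of $n^{3/2}$ on $\{\tau=n\}$. Lemma 5.3 therefore gives $n_1$ and constants $\rho_\pm$ such that

$$0<\rho_-\le\rho_n\le\rho_+<\infty,\qquad n\ge n_1.\tag{5.3}$$

This cancellation determines the coefficient $3/(2\theta)$.

On $\{\tau>n\}$ we have $e^{\theta X_n}\ge cn^{3/2}$, and $\mathbb Q(\tau>n)\ge cn^{-1/2}$ by Lemma 5.1. Hence $V_n(\infty)\to\infty$. By (5.2) and (5.3),

$$T_{\rho_+}V_n\le V_{n+1}\le T_{\rho_-}V_n,\qquad n\ge n_1.$$

Lemma 4.6 thus applies to $(V_{n_1+t})$ and $(W_t)$ in both directions. For some $j,j',b,b'$ and all $t$,

$$V_{n_1+t+j}(\cdot+b)\ge W_t,\qquad W_{t+j'}(\cdot+b')\ge V_{n_1+t}.$$

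The function $V_n$ vanishes below $\beta_n$. On the other hand, for $n\ge n_1$,

$$V_n(\beta_{n+1})\ge PV_n(\beta_{n+1})\ge\rho_{n+1}/\alpha>0.$$

Therefore

$$\beta_{n_1+t+j}-b\le m_t\le m_{t+j'}\le\beta_{n_1+t+1}+b'.$$

Both bounds equal $\gamma t+\frac3{2\theta}\log t+O(1)$, which proves (i).

For (ii) and (iii), note that $W_t(y+dt)$ satisfies (4.1) with $D-d$ in place of $D$. We may therefore assume that $d=0$. Recall that $m_t\ge m_0=0$.

(ii) We start with the upper bound. Take $z>0$ with $q:=\alpha\mathbb P(0<D\le z)>0$. Since $\alpha p=1$,

$$W_{t+1}(y)\ge W_t(y)+qW_t(y-z)-\delta_0.\tag{5.4}$$

Suppose that $W_i(y)\ge R$ for some $i$, and let $n=\lfloor R/(2\delta_0)\rfloor$. By (5.4), $W_{i+j}(y)\ge R/2$ for $0\le j\le n$. Hence $m_n\le m_{i+n}\le y$. Summing (5.4) at the point $y+z$ gives, for all large $R$,

$$W_{i+n}(y+z)\ge n(qR/2-\delta_0)\ge c_2R^2,\qquad c_2:=\frac q{16\delta_0}.$$

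Since $W_t(\infty)\to\infty$, we can start this argument at some point $y_0$ with a large $R_0\ge2/c_2$ and then iterate it. With $R_k=c_2^{-1}(c_2R_0)^{2^k}$, we obtain

$$m_t\le y_0+kz\qquad\text{for }t\le R_k/(2\delta_0).$$

Thus $m_t\le z\log_2\log t+O(1)$. Every $z>d_1$ is admissible. The value $z=d_1$ is admissible if $d_1>0$ and $\mathbb P(D=d_1)>0$.

For the lower bound we may assume that $d_1>0$. Then

$$W_{t+1}(y)\le\big(W_t(y)+(\alpha-1)W_t(y-d_1)-\delta_0\big)^+.\tag{5.5}$$

Put

$$H_k:=1+(\alpha-1)\sum_{t\ge0}W_t((k-1)d_1),\qquad k\ge0,$$

so that $H_0=1$. If $W_t(kd_1)>0$, then $W_i(kd_1)>0$ for all $i\le t$. Summing (5.5) over these times shows that

$$W_t(kd_1)\le(H_k-t\delta_0)^+\qquad\text{for all }t.$$

Consequently,

$$H_{k+1}\le1+(\alpha-1)H_k(1+H_k/\delta_0)\le CH_k^2$$

for some $C>1$, and so $H_k\le C^{2^k}$. Since $m_t\ge kd_1$ for $t\ge H_k/\delta_0$, we conclude that $m_t\ge d_1\log_2\log t-O(1)$.

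(iii) Since $\alpha p>1$, the constant sequence $\tilde w_t=I_{[0,\infty)}$ satisfies $\tilde w_{t+1}\le T_{\alpha p-1}\tilde w_t$. Lemma 4.6 gives $j$ and $b$ with $W_{t+j}(b)\ge1$ for all $t$. Hence $0\le m_t\le b$. $\square$

## References

[1] L. Addario-Berry and B. Reed. Minima in branching random walks. *Ann. Probab.* 37 (2009), 1044–1079.

[2] E. Aïdékon. Convergence in law of the minimum of a branching random walk. *Ann. Probab.* 41 (2013), 1362–1426.

[3] J. Berestycki, S. Penington, and O. Tough. Convergence and front position for an FKPP-type free boundary problem. arXiv:2511.23457.

[4] P. Berling and V. Martínez-de-Albéniz. Optimal inventory policies when purchase price and demand are stochastic. *Oper. Res.* 59 (2011), 109–124.

[5] M. Bramson. Maximal displacement of branching Brownian motion. *Comm. Pure Appl. Math.* 31 (1978), 531–581.

[6] M. Bramson. Minimal displacement of branching random walk. *Z. Wahrsch. Verw. Gebiete* 45 (1978), 89–108.

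[7] D. Denisov, A. Sakhanenko, and V. Wachtel. First-passage times for random walks with non-identically distributed increments. arXiv:1611.00493.

[8] R. Durrett and D. Remenik. Brunet–Derrida particle systems, free boundary problems and Wiener–Hopf equations. *Ann. Probab.* 39 (2011), 2043–2078.

[9] E. Ekström and S. Janson. The inverse first-passage problem and optimal stopping. arXiv:1508.07827.

[10] E. A. Feinberg and M. E. Lewis. On the convergence of optimal actions for Markov decision processes and the optimality of $(s,S)$ inventory policies. arXiv:1507.05125.

[11] E. A. Feinberg and Y. Liang. Structure of optimal policies to periodic-review inventory models with convex costs and backorders for all values of discount factors. arXiv:1609.03984.

[12] S. Gavirneni and T. E. Morton. Inventory control under speculation: myopic heuristics and exact procedures. *European J. Oper. Res.* 117 (1999), 211–221.

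[13] F. Hamel, J. Nolen, J.-M. Roquejoffre, and L. Ryzhik. A short proof of the logarithmic Bramson correction in Fisher–KPP equations. *Netw. Heterog. Media* 8 (2013), 275–289.

[14] A. Hordijk and H. Tijms. Convergence results and approximations for optimal $(s,S)$ policies. *Management Sci.* 20 (1974), 1432–1438.

[15] Y. Hu and Z. Shi. Minimal position and critical martingale convergence in branching random walks, and directed polymers on disordered trees. *Ann. Probab.* 37 (2009), 742–789.

[16] D. L. Iglehart. Optimality of $(s,S)$ policies in the infinite horizon dynamic inventory problem. *Management Sci.* 9 (1963), 259–267.

[17] B. A. Kalymon. Stochastic prices in a single-item inventory purchasing model. *Oper. Res.* 19 (1971), 1434–1458.

[18] M. V. Kozlov. On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. *Theory Probab. Appl.* 21 (1976), 791–804.

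[19] H. Scarf. The optimality of $(S,s)$ policies in the dynamic inventory problem. In *Mathematical Methods in the Social Sciences*, Stanford University Press, 1960, 196–202.

[20] C. Stone. On local and ratio limit theorems. In *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, Vol. II, Part 2, 1967, 217–224.

[21] A. F. Veinott, Jr. On the optimality of $(s,S)$ inventory policies: new conditions and a new proof. *SIAM J. Appl. Math.* 14 (1966), 1067–1083.

[22] A. F. Veinott, Jr. and H. M. Wagner. Computing optimal $(s,S)$ inventory policies. *Management Sci.* 11 (1965), 525–552.
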